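# Exponential stability of the continuous method model for general variational inequalities: a sharp asymmetry threshold and the exact worst-case decay

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Xu and Ou proved global exponential stability of the model $\dot x=P_X[G(x)-\beta F(x)]-G(x)$ in $\mathbb R^n$ when $F$ is $G$-strongly monotone at the solution $x^*$ with modulus $\omega$, both mappings are continuously differentiable, and $H=G+\beta F$ is strongly monotone with a symmetric Jacobian. We keep the first hypothesis and allow merely continuous mappings. Symmetry is replaced by a derivative-free condition, which holds whenever $H$ is locally Lipschitz and $\|\nabla H-\nabla H^{\mathrm T}\|\leqslant\kappa<4\sqrt{\beta\omega}$. In this setting, $x^*$ is globally asymptotically stable if and only if the radial potential of $H-H(x^*)$ is nonnegative on one sphere about $x^*$. If this potential also has a quadratic upper bound near $x^*$, the convergence is exponential. Under a global quadratic bound, we determine the worst-case error at every time; the worst case is approached in dimension four. The threshold $4\sqrt{\beta\omega}$ is optimal, even for linear strongly monotone $F$ and $G$.

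**KEYWORDS:** general variational inequality, continuous method model, exponential stability, asymmetric mapping, optimal decay rate

**MSC2020:** 65K15 90C33 34D23

## INTRODUCTION

Let $F,G\colon\mathbb R^n\to\mathbb R^n$ be continuous, and let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. The general variational inequality GVI$(F,G,X)$ [1] asks for a point $x$ with

$$G(x)\in X,\qquad (y-G(x))^{\mathrm T}F(x)\geqslant0\quad\forall y\in X.\tag{1}$$

It contains the classical variational inequality ($G(x)=x$) and the inverse variational inequality ($F(x)=x$). It can be solved by iteration [2, 3] or by following a dynamical system whose equilibria are its solutions. We study the second approach.

Xia and Wang [4] introduced a projection neural network for (1). Ou and Lin [5] then considered, for a parameter $\beta>0$, the continuous method model

$$\frac{\mathrm dx}{\mathrm dt}=-E(x,\beta),\quad x(t_0)=x_0,\qquad E(x,\beta)=G(x)-P_X[G(x)-\beta F(x)],\tag{2}$$

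where $P_X$ is the Euclidean projection onto $X$. Put $H=G+\beta F$. Xu and Ou [6, Theorem 1] proved that an equilibrium $x^*$ of (2) is globally exponentially stable under four conditions:

- (a) $F$ is $G$-strongly monotone at $x^*$, with modulus $\omega$;
- (b) $H$ is strongly monotone;
- (c) $F$ and $G$ are continuously differentiable;
- (d) the Jacobian $\nabla H(x)$ is symmetric.

Later work on general pairs $(F,G)$ avoids (d) by restricting global Lipschitz constants. Tangkhawiwetkul [7] imposes a contraction condition, and Tran [8] uses a similar restriction for a second-order model. Anh, Hai and Manh [9, Theorem 3.3] treat a strongly monotone pair in which $F$ is linear, self-adjoint and positive definite, $G$ has Lipschitz constant $l$, and $\beta>l^2/(2\omega)$. None of these results contains the theorem of [6]. There is also a separate theory for the special cases $G(x)=x$ [10, 11] and $F(x)=x$ [12, 13].

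These results leave open how much asymmetry the model tolerates, what should replace (b), and how fast the trajectories must converge. We answer the three questions under (a). Condition (d) is replaced by the requirement that the circulation of $H$ around each triangle with vertex $x^*$ be at most $\kappa$ times its area, where $\kappa<4\sqrt{\beta\omega}$. Symmetry corresponds to $\kappa=0$. Under these two hypotheses, Theorem 1 gives necessary and sufficient conditions for global asymptotic stability, without (b) or (c). In the stable case, Theorem 2 gives an explicit exponential estimate whenever the merit function has a quadratic upper bound. Theorem 3 shows that neither the threshold nor the estimate can be improved over the class considered. For problem (1) in $\mathbb R^n$, our conditions cover those of [6], the contraction condition of [7], and those of [9, Theorem 3.3].

The merit function and the projection inequality used below come from [4–6]. Splitting a vector field into the gradient of its radial potential and a remainder orthogonal to the radius goes back to Poincaré's lemma; see Edelen [14]. Our passage from a local to a global minimum is in the spirit of the mountain pass arguments of [15]. Correcting a potential by a quadratic term is the classical Lur'e–Postnikov device; see [16] for its use in estimating rates.

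## MAIN RESULTS

We begin with the definitions and lemmas needed in the proofs. Norms are Euclidean for vectors and spectral for matrices. Throughout, $F$ and $G$ are continuous, $x^*$ is an equilibrium of (2), and

$$h(x)=H(x)-H(x^*).$$

Solutions of (2) exist by Peano's theorem, but need not be unique. A *trajectory* is any solution on its maximal forward interval. A bounded trajectory is defined for all $t\geqslant t_0$.

**Definition 1** The equilibrium $x^*$ is

1. *stable* if for each $\varepsilon>0$ there is $\delta>0$ such that all trajectories starting within $\delta$ of $x^*$ stay within $\varepsilon$ of $x^*$;
2. *globally asymptotically stable* if, in addition, every trajectory exists for all $t\geqslant t_0$ and tends to $x^*$;
3. *globally exponentially stable* if, in addition, every trajectory satisfies $\|x(t)-x^*\|\leqslant c_2e^{-c_1(t-t_0)}$, where $c_1>0$ is independent of $x_0$ and, as in [6], $c_2$ may depend on $x_0$.

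**Definition 2** [5] $F$ is *$G$-strongly monotone at $x^*$* with modulus $\omega>0$ if

$$[F(x)-F(x^*)]^{\mathrm T}[G(x)-G(x^*)]\geqslant\omega\|x-x^*\|^2\quad\forall x\in\mathbb R^n.$$

For a continuous mapping $M\colon\mathbb R^n\to\mathbb R^n$, write

$$I_M(x,y)=\int_0^1(y-x)^{\mathrm T}M(x+\tau(y-x))\,\mathrm d\tau,\qquad \Gamma_M(x,y)=I_M(x^*,x)+I_M(x,y)+I_M(y,x^*).$$

Thus $\Gamma_M(x,y)$ is the circulation of $M$ around the triangle with vertices $x^*,x,y$. It is linear in $M$.

**Definition 3** Let $\kappa\geqslant0$. A continuous mapping $M$ is *$\kappa$-symmetric at $x^*$* if

$$|\Gamma_M(x,y)|\leqslant\kappa\operatorname{area}(x^*,x,y)\quad\forall x,y\in\mathbb R^n.$$

**Lemma 1** *A continuous gradient is $0$-symmetric at every point. If $M$ is locally Lipschitz and $\|\nabla M-\nabla M^{\mathrm T}\|\leqslant\kappa$ almost everywhere, then $M$ is $\kappa$-symmetric at every point.*

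*Proof:* A gradient has zero circulation, which proves the first claim. For the second, note that the circulation around a degenerate triangle is zero. Suppose that the triangle is nondegenerate and $M$ is smooth, and let $u,w$ be orthonormal vectors parallel to the triangle. By Green's theorem, $\Gamma_M$ is, up to sign, the integral of $w^{\mathrm T}(\nabla M-\nabla M^{\mathrm T})u$ over the triangle. This gives the bound. For locally Lipschitz $M$, the mollifications of $M$ satisfy the same matrix bound and converge locally uniformly to $M$, so the inequality passes to the limit. $\square$

**Lemma 2** [5] *For every $\beta>0$, the equilibria of (2) are the solutions of (1). Moreover, for all $x\in\mathbb R^n$,*

$$h(x)^{\mathrm T}E(x,\beta)\geqslant\|E(x,\beta)\|^2+\beta[F(x)-F(x^*)]^{\mathrm T}[G(x)-G(x^*)].\tag{3}$$

*Proof:* The first claim is the variational characterization of $P_X$. For the second, write $E=E(x,\beta)$ and $y=G(x)-E\in X$. The same characterization gives $[E-\beta F(x)]^{\mathrm T}[y-G(x^*)]\geqslant0$, and (1) gives $\beta F(x^*)^{\mathrm T}[y-G(x^*)]\geqslant0$. Adding and expanding yields (3). $\square$

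We use the merit function and level set of [6]:

$$V(x)=I_h(x^*,x)=\int_0^1(x-x^*)^{\mathrm T}h(x^*+\tau(x-x^*))\,\mathrm d\tau,\qquad \mathscr L(x_0)=\{x: V(x)\leqslant V(x_0)\}.$$

Our standing assumptions are the following.

- **(A1)** $F$ is $G$-strongly monotone at $x^*$ with modulus $\omega$.
- **(A2)** $H$ is $\kappa$-symmetric at $x^*$, with $\kappa<4\sqrt{\beta\omega}$.

Set

$$\gamma=\sqrt{\beta\omega-\kappa^2/16}>0.$$

By (A1) and (3),

$$h(x)^{\mathrm T}E(x,\beta)\geqslant\|E(x,\beta)\|^2+\Big(\gamma^2+\frac{\kappa^2}{16}\Big)\|x-x^*\|^2.\tag{4}$$

In particular, $x^*$ is the only equilibrium. The right side of (4) is at least $2\sqrt{\beta\omega}\,\|E(x,\beta)\|\,\|x-x^*\|$, so

$$\|h(x)\|\geqslant2\sqrt{\beta\omega}\,\|x-x^*\|.\tag{5}$$

Without symmetry, $h$ is no longer the gradient of $V$. The next lemma shows that the discrepancy involves only the tangential velocity. It can therefore be absorbed by the term $\|E\|^2$ in (4), leaving the radial part of that term intact.

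**Lemma 3** *Let $H$ be $\kappa$-symmetric at $x^*$. Then $V$ is locally Lipschitz. Let $a>0$, and let $x(t)$, $t_0\leqslant t<t_1$, be a $C^1$ curve satisfying*

$$-h(x)^{\mathrm T}\dot x\geqslant\|\dot x\|^2+\Big(a^2+\frac{\kappa^2}{16}\Big)\|x-x^*\|^2.\tag{6}$$

*Put $r(t)=\|x(t)-x^*\|$ and $v(t)=V(x(t))$. Then*

$$\dot v\leqslant-\dot r^2-a^2r^2\quad\text{almost everywhere}.\tag{7}$$

*If $t_1=\infty$ and the curve is bounded, then $x(t)\to x^*$ and*

$$a\,r(t)^2\leqslant v(t)\leqslant v(t_0)\quad\forall t\geqslant t_0.\tag{8}$$

*Proof:* Translate so that $x^*=0$. Constant fields have zero circulation, so $\Gamma_H(x,y)=V(x)+I_h(x,y)-V(y)$. Let $w^\perp$ denote the component of a vector $w$ orthogonal to $x$. Then

$$|V(y)-V(x)-I_h(x,y)|\leqslant\frac\kappa2\,\|x\|\,\|(y-x)^\perp\|.\tag{9}$$

Hence $V$ is locally Lipschitz, and so are $v$ and $r$.

Fix a time at which both are differentiable. If $r=0$, then (6) forces $\dot x=0$, and both sides of (7) vanish. If $r>0$, then $\|\dot x\|^2=\dot r^2+\|\dot x^\perp\|^2$. Apply (9) to $x(t)$ and $x(t+s)$, divide by $s>0$, and let $s\to0$. Together with (6), this gives

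$$\dot v\leqslant h(x)^{\mathrm T}\dot x+\frac\kappa2r\|\dot x^\perp\|\leqslant-\dot r^2-a^2r^2-\Big(\|\dot x^\perp\|-\frac\kappa4r\Big)^2,$$

which proves (7).

Now let the curve be bounded on $[t_0,\infty)$. Then $v$ is bounded, so $r$ and $\dot r$ are square integrable by (7). Thus $r^2$ and its derivative are both integrable, and $r\to0$. Finally,

$$\frac{\mathrm d}{\mathrm dt}(v-ar^2)\leqslant-(\dot r+ar)^2\leqslant0.\tag{10}$$

The function $v-ar^2$ is nonincreasing and tends to zero, so it is nonnegative. This and (7) give (8). $\square$

By (4), Lemma 3 applies to every trajectory of (2) with $a=\gamma$. We can now characterize stability.

**Theorem 1** *Assume (A1) and (A2). The following statements are equivalent:*

- *(i) $x^*$ is stable;*
- *(ii) $V\geqslant0$ on some sphere of positive radius centred at $x^*$;*
- *(iii) $V$ is bounded below on $\mathbb R^n$;*
- *(iv) $V(x)\geqslant\gamma\|x-x^*\|^2$ for all $x\in\mathbb R^n$;*
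- *(v) $x^*$ is globally asymptotically stable.*

*If $H$ is differentiable at $x^*$, they are also equivalent to*

- *(vi) $\nabla H(x^*)+\nabla H(x^*)^{\mathrm T}$ is positive semidefinite.*

*If they fail, every sphere of positive radius centred at $x^*$ contains a point from which all trajectories are unbounded.*

*Proof:* Let $x^*=0$ and $t_0=0$.

(iv)⇒(v). By (7), every trajectory satisfies $\gamma r(t)^2\leqslant V(x_0)$. This gives stability and boundedness, and Lemma 3 gives convergence.

(v)⇒(i) holds by definition.

(i)⇒(ii). Trajectories starting near $0$ are bounded, so $V\geqslant0$ near $0$ by (8).

(iii)⇒(iv). Along any trajectory, (7) gives

$$\gamma\,|r(t)^2-r(0)^2|\leqslant\int_0^t(\dot r^2+\gamma^2r^2)\,\mathrm ds\leqslant V(x_0)-\inf V.$$

Every trajectory is therefore bounded, and (8) at $t=0$ is (iv).

(ii)⇒(iii). Let $V\geqslant0$ on the sphere of radius $R$. By (7), $V$ decreases strictly at the start of a trajectory issuing from a nonzero point. Hence no nonzero point is a local minimizer of $V$. The minimum of $V$ on the closed ball of radius $R$ is thus attained at $0$ or on the boundary, and it equals $0$. For the same reason, $V(x)>0$ when $0<\|x\|<R$. Put

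$$m_0=\min_{\|x\|=R/2}V(x)>0,\qquad N=\{x:\|x\|<R/2,\ V(x)<m_0\}.$$

Then $N$ is a bounded open neighbourhood of $0$. A continuous curve along which $V$ is nonincreasing cannot leave $N$.

Since (2) may lack uniqueness, we pass to an auxiliary smooth field. Fix $a\in(0,\gamma)$. For $p\neq0$, inequality (4) shows that the vector $y=E(p,\beta)$ satisfies

$$h(x)^{\mathrm T}y-\|y\|^2>\Big(a^2+\frac{\kappa^2}{16}\Big)\|x\|^2\tag{11}$$

at $x=p$, and hence for all $x$ near $p$. The left side is concave in $y$. A smooth partition of unity therefore gives a smooth field $Y$ on $\mathbb R^n\setminus\{0\}$ such that $y=Y(x)$ satisfies (11). In particular $\|Y(x)\|\leqslant\|h(x)\|$, so setting $Y(0)=0$ makes $Y$ continuous on $\mathbb R^n$. Every solution of $\dot x=-Y(x)$ satisfies (6).

For $p\neq0$, let $\xi_p$ be the unique maximal forward solution of this equation in $\mathbb R^n\setminus\{0\}$ with $\xi_p(0)=p$. Define

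$$\Omega=N\cup\{p\neq0:\xi_p\text{ meets }N\}.$$

This set is nonempty, and it is open by continuous dependence on initial data. If $p\in\Omega\setminus\{0\}$, any continuation of $\xi_p$ to a maximal solution in $\mathbb R^n$ eventually stays in $N$. It is therefore bounded and global, and (8) gives

$$a\|\xi_p(t)\|^2\leqslant V(p)\quad\text{on the domain of }\xi_p.\tag{12}$$

Suppose that $p_j\in\Omega$ and $p_j\to p\neq0$. By continuous dependence, (12) also holds for $p$. If $\xi_p$ avoided $N$, it would remain in a compact subset of $\mathbb R^n\setminus\{0\}$. It would then be global and, by Lemma 3, tend to $0$, a contradiction. Thus $p\in\Omega$, and $\Omega$ is closed. Consequently $\Omega=\mathbb R^n$, and (12) shows that $V\geqslant0$.

Next, suppose that $H$ is differentiable at $0$. Write $h(x)=(S+K)x+o(\|x\|)$, with $S$ symmetric and $K$ skew-symmetric. Then

$$V(x)=\tfrac12x^{\mathrm T}Sx+o(\|x\|^2),\tag{13}$$

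so (iv) implies (vi). Conversely, for unit vectors $u,w$,

$$\lim_{\varepsilon\to0}\varepsilon^{-2}\Gamma_H(\varepsilon u,\varepsilon w)=w^{\mathrm T}Ku.$$

The triangle has area at most $\varepsilon^2/2$, so $\|K\|\leqslant\kappa/2$. By (5),

$$\|Su\|\geqslant\|(S+K)u\|-\|K\|\geqslant2\sqrt{\beta\omega}-\kappa/2>0.$$

Hence $S$ is nonsingular. Under (vi) it is positive definite, and (13) gives (ii).

Finally, if (ii) fails, each sphere contains a point where $V<0$. By (8), no trajectory from such a point is bounded. $\square$

To state the decay estimate, let $L\geqslant2\gamma$ and define

$$\rho=\rho(L)=\frac{L-\sqrt{L^2-4\gamma^2}}2,\qquad T_*=\frac1{2\gamma}\ln\Big(1+\frac\gamma\rho\Big),\qquad C=\frac12\Big(1+\frac\gamma\rho\Big)^{(\gamma+\rho)/(2\gamma)},$$

$$\Phi(t)=\begin{cases}e^{-\gamma t}+\sqrt{\dfrac{L-2\gamma}{4\gamma}\big(1-e^{-2\gamma t}\big)},&0\leqslant t\leqslant T_*,\\[2mm] Ce^{-\rho t},&t>T_*.\end{cases}$$

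We shall use $0<\rho\leqslant\gamma$ and the identities

$$\rho(L-\rho)=\gamma^2,\qquad m:=\frac L2-\gamma=\frac{(\gamma-\rho)^2}{2\rho},\qquad\frac L2-\rho=\frac{\gamma^2-\rho^2}{2\rho}.\tag{14}$$

**Theorem 2** *Assume (A1), (A2), and one of the equivalent statements of Theorem 1.*

*(1) Let $L\geqslant2\gamma$, and suppose that $V(x)\leqslant\frac L2\|x-x^*\|^2$ on $\mathscr L(x_0)$. Then every trajectory from $x_0$ satisfies*

$$\|x(t)-x^*\|\leqslant\Phi(t-t_0)\,\|x_0-x^*\|\leqslant Ce^{-\rho(t-t_0)}\|x_0-x^*\|\quad\forall t\geqslant t_0.\tag{15}$$

*(2) Suppose only that*

$$L_*:=\limsup_{x\to x^*}\frac{2V(x)}{\|x-x^*\|^2}<\infty,$$

*which holds if $H$ is Lipschitz near $x^*$ or differentiable at $x^*$. Then $L_*\geqslant2\gamma$, and $x^*$ is globally exponentially stable with every exponent $c_1\in(0,\rho(L_*))$.*

*Proof:* Take $t_0=0$, and let $r,v$ be as in Lemma 3.

(1) Put $u=v-\gamma r^2$ and $w=\dot r+\gamma r$. Theorem 1 gives $u\geqslant0$, and (10) gives $\dot u\leqslant-w^2$. Hence $\int_s^tw^2\,\mathrm d\tau\leqslant u(s)$ for $0\leqslant s\leqslant t$. Variation of constants and the Cauchy–Schwarz inequality yield

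$$\begin{aligned}r(t)&=e^{-\gamma(t-s)}r(s)+\int_s^te^{-\gamma(t-\tau)}w(\tau)\,\mathrm d\tau\\&\leqslant e^{-\gamma(t-s)}r(s)+\sqrt{\frac{1-e^{-2\gamma(t-s)}}{2\gamma}\,u(s)}.\end{aligned}\tag{16}$$

Since $u(0)\leqslant m\,r(0)^2$, the choice $s=0$ proves the first inequality in (15) for $t\leqslant T_*$. If $L=2\gamma$, it gives $r(t)\leqslant e^{-\gamma t}r(0)$ for all $t$. This is all of (15), because then $\rho=\gamma$ and $C=1$. Assume from now on that $L>2\gamma$, so that $\rho<\gamma$.

Let $W=v-\rho r^2=u+(\gamma-\rho)r^2$. The trajectory stays in $\mathscr L(x_0)$, so $v\leqslant Lr^2/2$. By (7) and (14),

$$\dot W+2\rho W\leqslant-\dot r^2-\gamma^2r^2-2\rho r\dot r+\rho Lr^2-2\rho^2r^2=-(\dot r+\rho r)^2\leqslant0.$$

Therefore

$$W(s)\leqslant\frac{\gamma^2-\rho^2}{2\rho}\,e^{-2\rho s}r(0)^2.$$

For $t>T_*$, take $s=t-T_*$ in (16), and note that $e^{-2\gamma T_*}=\rho/(\gamma+\rho)$. The Cauchy–Schwarz inequality gives

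$$\begin{aligned}r(t)^2&\leqslant\Big[\frac{\rho}{(\gamma+\rho)(\gamma-\rho)}+\frac1{2(\gamma+\rho)}\Big]W(s)=\frac{W(s)}{2(\gamma-\rho)}\\&\leqslant\frac{\gamma+\rho}{4\rho}\,e^{2\rho T_*}e^{-2\rho t}r(0)^2=C^2e^{-2\rho t}r(0)^2.\end{aligned}$$

It remains to show that $\Phi(t)\leqslant Ce^{-\rho t}$ on $[0,T_*]$. Put $\sigma=\rho/\gamma$, $d=(1-\sigma)/(2\sqrt\sigma)$ and $\tau=\sqrt{e^{2\gamma t}-1}$. By (14),

$$e^{\rho t}\Phi(t)=(1+d\tau)(1+\tau^2)^{-(1-\sigma)/2}.$$

The derivative of the right side with respect to $\tau$ is $d(1-\sqrt\sigma\,\tau)^2(1+\tau^2)^{-(3-\sigma)/2}\geqslant0$. Its value at $t=T_*$, where $\tau=\sigma^{-1/2}$, is $C$. This proves (15), and also shows that the two formulas for $\Phi$ agree at $T_*$.

(2) Theorem 1(iv) gives $L_*\geqslant2\gamma$. Choose $L>L_*$ with $\rho(L)\geqslant c_1$. By Theorem 1(iv) again, there is $\delta>0$ such that $V(x)\leqslant\frac L2\|x-x^*\|^2$ on $\{V\leqslant\delta\}$. Choose $\eta>0$ such that this set contains the ball of radius $\eta$ about $x^*$.

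While $v>\delta$, inequality (7) gives $\dot v\leqslant-\gamma^2\eta^2$. Every trajectory from $x_0$ therefore lies in $\{V\leqslant\delta\}$ from time $T=V(x_0)/(\gamma\eta)^2$ onwards. Also, $r(t)\leqslant\sqrt{V(x_0)/\gamma}$ for all $t$. Applying part (1) from time $T$, and using $C\geqslant\Phi(0)=1$, we obtain the assertion with $c_2=Ce^{c_1T}\sqrt{V(x_0)/\gamma}$. $\square$

**Remark 1** Theorem 1 of [6] is a special case. Conditions (c) and (d) give $\kappa=0$ and $L_*<\infty$, while (b) gives $V\geqslant0$. The exponent obtained in [6] is $\beta\omega/c$, where $c$ bounds $\|\nabla H\|$ on $\mathscr L(x_0)$ and so depends on $x_0$. Taking $L=c$ gives the strictly larger exponent $\rho=\beta\omega/(c-\rho)$. Part (2) removes the dependence of the exponent on $x_0$.

**Remark 2** The hypothesis $L_*<\infty$ cannot be omitted. Take $X=\mathbb R$, $G(x)=\operatorname{sgn}(x)|x|^{1/2}$ and $F(x)=\operatorname{sgn}(x)|x|^{3/2}$. Then $x^*=0$, $\omega=1$, $\kappa=0$ and $V\geqslant0$, but $|x(t)|=\big(|x_0|^{-1/2}+\beta(t-t_0)/2\big)^{-2}$ for $x_0\neq0$.

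We next show that the threshold in (A2) and the function $\Phi$ are optimal.

**Theorem 3** *Let $\beta,\omega>0$.*

*(1) For every $\mu>0$, there are a subspace $X\subset\mathbb R^4$ and linear mappings $F,G$, both strongly monotone with modulus $\mu$, such that (A1) holds at $x^*=0$,*

$$\|\nabla H-\nabla H^{\mathrm T}\|=4\sqrt{\beta\omega},$$

*and (2) has nonconstant periodic trajectories arbitrarily close to $x^*$.*

*(2) Let $0\leqslant\kappa<4\sqrt{\beta\omega}$, $L\geqslant2\gamma$ and $T>0$. Consider all problems in $\mathbb R^4$ that satisfy (A1), (A2), and $0\leqslant V(x)\leqslant\frac L2\|x-x^*\|^2$ everywhere. Over these problems and their trajectories with $x_0\neq x^*$,*

$$\sup\frac{\|x(t_0+T)-x^*\|}{\|x_0-x^*\|}=\Phi(T).$$

*In particular, the exponent $\rho$ in (15) cannot be increased, and for this exponent the constant $C$ cannot be decreased.*

*Proof:* Take $t_0=0$. Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\langle z,z'\rangle=\operatorname{Re}(\bar z^{\mathrm T}z')$.

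(1) Let $\nu=\sqrt{\beta\omega}$, $\alpha=3\mu\max\{1,\beta\}$ and $X=\mathbb C\times\{0\}$. Put

$$A_1=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\quad A_2=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad G(z)=\alpha A_1z+\mathrm i\nu z,\quad\beta F(z)=\alpha A_2z+\mathrm i\nu z.$$

Both matrices have least eigenvalue $(3-\sqrt5)/2>1/3$, so $F$ and $G$ are strongly monotone with modulus $\mu$. Since $\langle A_jz,\mathrm iz\rangle=0$,

$$\langle G(z),\beta F(z)\rangle=3\alpha^2|z_1-z_2|^2+\nu^2\|z\|^2\geqslant\beta\omega\|z\|^2.$$

The skew-symmetric part of $H$ is multiplication by $2\mathrm i\nu$, so $\|\nabla H-\nabla H^{\mathrm T}\|=4\nu$. System (2) reads

$$\dot z_1=-\alpha(z_1-z_2)-\mathrm i\nu z_1,\qquad\dot z_2=-\alpha(z_2-z_1)-\mathrm i\nu z_2.$$

It has the periodic solutions $z(t)=e^{-\mathrm i\nu t}(\zeta,\zeta)$, $\zeta\in\mathbb C$.

(2) By Theorem 2, the supremum is at most $\Phi(T)$. Now put $\nu=\kappa/4$, so that $\gamma^2+\nu^2=\beta\omega$. The linear problem

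$$X=\mathbb C^2,\qquad\beta F(z)=(\rho+\mathrm i\nu)z,\qquad G(z)=(L-\rho+\mathrm i\nu)z$$

belongs to the class, by (14) and Lemma 1. Its trajectories satisfy $\|z(t)\|=e^{-\rho t}\|z(0)\|$. This settles the case $L=2\gamma$, so assume that $L>2\gamma$.

*Step 1: a scalar extremal.* We construct $C^1$ functions $r>0$ and $v$ on $[0,T]$ with

$$r(0)=1,\quad r(T)=\Phi(T),\quad\dot v=-\dot r^2-\gamma^2r^2,\quad\gamma r^2\leqslant v\leqslant\frac L2r^2.\tag{17}$$

First let $T\leqslant T_*$, and put $b=\sqrt{2\gamma m/(e^{2\gamma T}-1)}$. By (14), $b\geqslant\gamma-\rho$, with equality when $T=T_*$. Define

$$r(t)=e^{-\gamma t}+\frac b\gamma\sinh\gamma t,\qquad v(t)=\gamma r(t)^2+\int_t^Tb^2e^{2\gamma s}\,\mathrm ds.$$

Then $\dot r+\gamma r=be^{\gamma t}$ and $v(0)=L/2$. Substitution verifies everything in (17) except the upper bound on $v$. For that bound, observe that

$$\dot r+\rho r=be^{\gamma t}-(\gamma-\rho)e^{-\gamma t}-\frac{\gamma-\rho}\gamma\,b\sinh\gamma t\geqslant b\sinh\gamma t\geqslant0.$$

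Since $L-\rho\geqslant\rho$, it follows that

$$\frac{\mathrm d}{\mathrm dt}\Big(\frac L2r^2-v\Big)=(\dot r+\rho r)\big(\dot r+(L-\rho)r\big)\geqslant0.$$

As $Lr^2/2-v$ vanishes at $t=0$, the bound follows.

If $T>T_*$, take $r=e^{-\rho t}$ and $v=Lr^2/2$ on $[0,T-T_*]$. Continue with the pair constructed for $T_*$, shifted in time, with $r$ multiplied by $e^{-\rho(T-T_*)}$ and $v$ by the square of this factor. Both pieces have $\dot r=-\rho r$ and $v=Lr^2/2$ at the junction. The resulting functions are therefore $C^1$ and satisfy (17).

*Step 2: the mapping $H$.* Let $\varepsilon>0$, and put $\gamma_\varepsilon=\sqrt{\gamma^2+\varepsilon^2}$ and $L_\varepsilon=L-\varepsilon$. Take $\varepsilon$ so small that $L_\varepsilon>2\gamma_\varepsilon$ and $\varepsilon T\leqslant\pi/4$. From now on, $r$ and $v$ are the functions of Step 1 for the parameters $(\gamma_\varepsilon,L_\varepsilon)$. The $C^1$ function $v/r^2$ takes values in the open interval $(\gamma,L/2)$. Hence there is a $C^1$ function $q\colon[0,\pi/2]\to[\gamma,L/2]$, constant near each endpoint, such that

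$$q(\varphi_t)=v(t)/r(t)^2,\qquad\varphi_t=\pi/8+\varepsilon t,\quad0\leqslant t\leqslant T.$$

For $z\neq0$, let $\varphi(z)=\arccos(|z_1|/\|z\|)$. Define

$$\Psi(z)=\|z\|^2q(\varphi(z)),\quad\Psi(0)=0,\qquad H(z)=\nabla\Psi(z)+2\mathrm i\nu z.$$

The function $\Psi$ is $C^1$, homogeneous of degree two, and invariant under $z\mapsto e^{\mathrm i\theta}z$. Thus $H(0)=0$, $\langle\nabla\Psi(z),z\rangle=2\Psi(z)$ and $\langle\nabla\Psi(z),\mathrm iz\rangle=0$. It follows that

$$\|H(z)\|^2=\|\nabla\Psi(z)\|^2+4\nu^2\|z\|^2\geqslant4\beta\omega\|z\|^2.\tag{18}$$

By Lemma 1, $H$ is $\kappa$-symmetric at $0$. Its merit function is $V=\Psi$, which lies between $0$ and $\frac L2\|z\|^2$.

*Step 3: the mappings $F$ and $G$.* By (18), the set

$$B(z)=\{y:\langle y,H(z)-y\rangle\geqslant\beta\omega\|z\|^2\}$$

is a nonempty closed ball. Its centre $H(z)/2$ and its radius $(\|H(z)\|^2/4-\beta\omega\|z\|^2)^{1/2}$ are continuous in $z$, and $B(0)=\{0\}$.

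Consider the curve

$$z(t)=r(t)e^{-\mathrm i\nu t}(\cos\varphi_t,\sin\varphi_t),\qquad0\leqslant t\leqslant T.$$

It is injective because $\varphi(z(t))=\varphi_t$. Along it,

$$\Psi(z)=v,\qquad\|\dot z\|^2=\dot r^2+(\nu^2+\varepsilon^2)r^2,\qquad\langle\mathrm iz,\dot z\rangle=-\nu r^2.$$

Consequently,

$$-\langle H(z),\dot z\rangle=-\dot v+2\nu^2r^2=\dot r^2+(\gamma^2+\varepsilon^2+2\nu^2)r^2=\|\dot z\|^2+\beta\omega r^2,$$

so $-\dot z(t)\in B(z(t))$.

By Tietze's theorem, the continuous map $z(t)\mapsto-\dot z(t)$ on this compact arc extends to a continuous map $Y$ on $\mathbb C^2$. Set

$$X=\mathbb C^2,\qquad\beta F(z)=P_{B(z)}[Y(z)],\qquad G=H-\beta F.$$

These mappings are continuous and vanish at $0$. They satisfy (A1) by the definition of $B(z)$, so the problem belongs to the stated class. Since $E(z,\beta)=\beta F(z)$, the curve $z(t)$ solves (2) on $[0,T]$.

Finally, $\|z(T)\|/\|z(0)\|=r(T)$ is the value of $\Phi(T)$ for the parameters $(\gamma_\varepsilon,L_\varepsilon)$. This value is continuous in the parameters, so letting $\varepsilon\to0$ completes the proof. $\square$

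If one of the two mappings is the gradient of a strictly convex function, the sign condition of Theorem 1 need not be checked. This covers in particular $G(x)=x$ and $F(x)=x$.

**Corollary 1** *Assume (A1). Let $G$ be the gradient of a strictly convex function, and let $F$ be $\kappa_F$-symmetric at $x^*$. If $\beta\kappa_F^2<16\omega$, then $x^*$ is globally asymptotically stable. It is globally exponentially stable if $F$ and $G$ are also Lipschitz near $x^*$.*

**Corollary 2** *Assume (A1). Let $F$ be the gradient of a strictly convex function, and let $G$ be $\kappa_G$-symmetric at $x^*$. If $\kappa_G^2<16\beta\omega$, then $x^*$ is globally asymptotically stable. It is globally exponentially stable if $F$ and $G$ are also Lipschitz near $x^*$.*

*Proof of Corollaries 1 and 2:* Neither $x^*$ nor (A1) depends on $\beta$. In each case the admissible values of $\beta$ form an interval, on which (A2) holds with $\kappa=\beta\kappa_F$ or $\kappa=\kappa_G$, respectively. Write $V=V_G+\beta V_F$, where $V_M(x)=I_{M-M(x^*)}(x^*,x)$, and put

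$$\psi(\beta)=\min_{\|x-x^*\|=1}V(x).$$

This function is continuous. It has no zero in the interval, by the implication (ii)⇒(iv) of Theorem 1. In Corollary 1, strict convexity makes $V_G$ positive on the sphere, so $\psi(\beta)>0$ for small $\beta$. In Corollary 2, $V_F$ is positive there, so $\psi(\beta)>0$ for large $\beta$. Hence $\psi>0$ throughout the interval, and Theorems 1 and 2 apply. $\square$

**Remark 3** Corollaries 1 and 2 of [6] assert exponential convergence when one mapping is the identity and the other is continuously differentiable, symmetric and merely monotone. They need a further hypothesis, such as (A1). Take $X=[0,\infty)$, and let the two mappings be $x$ and $x^3$, in either order. For small $x_0>0$, system (2) becomes $\dot x=-\beta x^3$ or $\dot x=-x^3$, and the decay is not exponential.

**Remark 4** If $G$ has Lipschitz constant $l$, we may take $\kappa_G=2l$. Corollary 2 then applies for $\beta>l^2/(4\omega)$. In $\mathbb R^n$, this halves the threshold of [9, Theorem 3.3] and removes the linearity of $F$.

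The contraction condition is covered as well. Let $M_1,M_2$ be $G,\beta F$ in either order, with Lipschitz constants $l_1,l_2$. Suppose that $F$ is $G$-strongly monotone at every point with modulus $\omega$, that $M_1$ is strongly monotone with modulus $\lambda$, and that

$$\theta:=\sqrt{l_1^2+l_2^2-2\beta\omega}<\lambda.\tag{19}$$

The condition of [7], as stated in [9, Remark 2.2], is $\theta+\sqrt{1-2\lambda+l_1^2}<1$ with $\beta=1$ and $M_1=F$. It implies (19), because $l_1\geqslant\lambda$. For orthonormal $u,w$, we have almost everywhere

$$(w^{\mathrm T}\nabla M_1u)^2\leqslant\|\nabla M_1u\|^2-(u^{\mathrm T}\nabla M_1u)^2\leqslant l_1^2-\lambda^2.$$

Lemma 1 therefore allows $\kappa=2\sqrt{l_1^2-\lambda^2}+2l_2$, and (19) gives

$$\kappa^2\leqslant8(l_1^2+l_2^2-\lambda^2)<16\beta\omega.$$

Moreover, $M_1-M_2$ is $\theta$-Lipschitz. Hence $H=2M_1-(M_1-M_2)$ is monotone and $V\geqslant0$, so Theorem 2 applies.

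**Remark 5** The theorems also reach problems outside all of these criteria. Let $X\subseteq\mathbb R^2$ be any closed convex set containing $0$, and put

$$\phi(s)=s(3+\sin s),\qquad F(x)=(\phi(x_1),\phi(x_2)),\qquad G(x)=F(x)+(-x_2,x_1).$$

Since $\phi'$ is unbounded below, none of $F,G,H$ is monotone or globally Lipschitz. The Jacobian of $H$ is nowhere symmetric. Nevertheless $x^*=0$, and

$$F(x)^{\mathrm T}G(x)\geqslant\|F(x)\|\big(\|F(x)\|-\|x\|\big)\geqslant2\|x\|^2.$$

We may take $\omega=\kappa=2$, and $0\leqslant V(x)\leqslant2(1+\beta)\|x\|^2$. Thus (15) holds with $L=4(1+\beta)$ for every $\beta>1/8$ and every $x_0$.

**Remark 6** The optimality in Theorem 3 concerns the whole class of problems. An individual problem may be stable although (A2) fails. In particular, the results of [10, 11] for $G(x)=x$ use different hypotheses and are not contained in ours.
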